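# Near-optimal convergence time and exact convergence in global extremum seeking via dividing rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremum seeking based on DIRECT waits for the plant to settle after every change of input, and its convergence is only practical. This paper proposes a dividing-rectangles scheme in which short input steps are followed by short waits and long steps are rare. A Lipschitz bound $L$ on the readout map and bounds on the plant's relaxation times are assumed known. For exponentially stable plants with $m$ inputs and a Lipschitz equilibrium map, accuracy $\mu$ is certified in time $O(\min\{\mu^{-m},\,I(\mu)\ln\ln(1/\mu)\})$, where $I(\mu)$ is an integral determined by the readout map. For each readout map with Lipschitz constant at most $L/2$, every deterministic certifying controller needs time of order $I(\mu)$ on some plant with that map. For such controllers, the double logarithm cannot be reduced by more than a triple logarithm. If small steps cause small transients, a non-terminating version converges exactly whenever the set of global minimisers is connected. This condition is shown to be sharp for deterministic controllers and readout maps with constant at most $L/2$.

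*Key words:* Extremum seeking control, global optimisation, dividing rectangles, convergence time, lower bounds.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Omega$ | The cube $[0,1]^m$ |
| $\lVert u\rVert$ | The maximum norm of $u\in\mathbb R^m$ |
| $\lVert x\rVert_{\mathcal Y}$ | The distance from a state $x$ to a set $\mathcal Y$ |
| $\lvert c\rvert$ | The level of a cell $c$ |
| $\varepsilon_k$ | The accuracy $L3^{-k}$ associated with level $k$ |

## 1 Introduction

Sampled-data extremum seeking optimises the steady-state output of an unknown plant by applying an input, waiting for the transient to decay, and passing the measured output to an optimisation algorithm (Teel and Popović, 2001). Global schemes were obtained from the Shubert method by Nešić et al. (2013) and from DIRECT (Jones et al., 1993) by Khong et al. (2013a), and were unified by Khong et al. (2013b). The main result of Khong et al. (2013a, Thm. 17) asserts semi-global practical convergence in finite time. Its waiting time depends on the required accuracy $\mu$, and its convergence time is not compared with what other controllers could achieve.

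Sharper bounds are available for static problems. The number of evaluations needed to certify accuracy $\mu$ is governed by the integral of $(Q-y^*+\mu)^{-m}$, where $Q$ is the objective and $y^*$ its minimum (Hansen et al., 1991; Bachoc et al., 2021; Zhao, 2026). De Montbrun and Gerchinovitz (2024) allow the price of an evaluation to depend on its accuracy. Taking the settling time as that price gives the strongest bound for dynamical plants that we know of. For an exponentially stable plant, it charges a time of order $\ln(1/\varepsilon)$ for each sample of accuracy $\varepsilon$. The same charge appears for finitely many inputs in Chandak et al. (2023). Poveda and Teel (2017) shorten waits by event-triggering, a different mechanism from the one used here.

A price per sample ignores the fact that a plant which has settled at one input has almost settled at nearby inputs. This paper exploits that fact, with $L$ and the relaxation times of Definition 9 assumed known. The results are as follows.

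- Theorem 11 bounds the convergence time for the whole plant class of Khong et al. (2013a), with any sampling period. For exponentially stable plants with a Lipschitz equilibrium map, the logarithmic waiting factor disappears in the worst case and for smooth maps with nondegenerate interior minimisers. For every readout map it is at most a double logarithm.
- Theorems 18 and 21 give nearly matching lower bounds when successive relaxation times have bounded ratios (constant times in Theorem 21). They hold for all deterministic controllers that certify their accuracy, including those that measure and act continuously.
- Theorem 16 replaces practical convergence by exact convergence when small steps cause small transients and the minimisers form a connected set. In general, the asymptotic output is at most the mountain-pass level between the minimisers. Theorem 20 shows that deterministic controllers which are exact for unique minimisers cannot guarantee a lower level.

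The lower bounds use readout maps with Lipschitz constant at most $L/2$. Exact convergence is known for dither-based schemes under convexity-type conditions; see, for instance, Yilmaz et al. (2024). No convexity is required here.

Several ingredients have precedents. The trisection comes from DIRECT, and the elimination rule is standard in Lipschitz branch and bound (Munos, 2011; Bachoc et al., 2021). Making long moves rarely resembles the slowly moving bandit of Koren et al. (2017) and the restart schedule of Luby et al. (1993). Travel costs in search trees were studied by Karp et al. (1986) and Borst et al. (2022), the latter giving a randomised $O(n\log^3n)$ method for a related selection problem. Theorem 18 carries the weighted-alternative argument of Zhao (2026) over to continuous time. The adversary in Theorem 21 is in the spirit of lower bounds for layered graph traversal (Fiat et al., 1998; Coester and Tudose, 2026).

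The search method is described in Section 2 and analysed in Section 3. It is applied to dynamical plants in Section 4. Section 5 treats exact convergence, and Section 6 contains the lower bounds.

## 2 The search method

Consider the problem $y^*:=\min_{u\in\Omega}Q(u)$.

**Assumption 1** *A constant $L>0$ is known such that $|Q(u)-Q(v)|\le L\|u-v\|$ on $\Omega$.*

A *cell* of level $k$ is one of the $3^{mk}$ closed cubes of side $3^{-k}$ that tile $\Omega$. Its *children* are the $3^m$ cells of level $k+1$ inside it. The centre of a cell is interior to one cell of every level, and cells with a common interior point are nested.

A *sample* of $c$ is any number $y_c$ within $\varepsilon_{|c|}/2$ of the value of $Q$ at the centre of $c$. Thus
$$|y_c-Q(u)|\le\varepsilon_{|c|}\qquad\text{for all }u\in c. \tag{1}$$

Let $\tau_0\le\tau_1\le\cdots$ be positive integers, and put
$$D:=\sup_k\frac{\tau_{k+1}}{\tau_k},\qquad d(k):=\tau_1+\cdots+\tau_k,\qquad d(c):=d(|c|).$$
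Sampling $\Omega$ costs $\tau_0$. Sampling any other cell $c$ immediately after $c'$ costs
$$d(c)-d(a), \tag{2}$$
where $a$ is the smallest cell containing both $c'$ and the parent of $c$. In Section 4 these costs become waiting times.

To *divide* a cell is to sample all its children. Sampled but undivided cells are *leaves*; they tile $\Omega$. Let $U$ be the minimum of $y_c+\varepsilon_{|c|}$ over the sampled cells. A leaf is *open* if $y_c-\varepsilon_{|c|}\le U$. By (1),
$$|Q-U|\le2\varepsilon_{|c|}\ \text{ on an open leaf }c,\qquad Q>U\ \text{ on any other leaf}. \tag{3}$$
Since $U\ge y^*$, a leaf containing a minimiser is open. Since $U$ never increases, a leaf cannot reopen.

**Algorithm 1** *Dividing rectangles within windows.*

*Given:* a maximal level $\bar K\in\{1,2,\dots,\infty\}$.

(i) Sample $\Omega$. Let $p_1$ be its centre, and set $k_1:=0$, $s_0:=0$, $n:=1$.

(ii) Set $s_n:=s_{n-1}+\tau_{k_n}$. Let $\rho_n$ be the largest power of two dividing an integer in $(s_{n-1},s_n]$. The *window* $w_n$ is the largest cell containing $p_n$ with $d(k_n)-d(w_n)\le4\rho_n$.

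(iii) An open leaf $c$ is *eligible* if $|c|\le k_n$ and $|c|<\bar K$. If $w_n$ contains eligible leaves, choose one of least level, $c_n$. Break ties in favour of the smallest common ancestor with the last divided cell. Divide $c_n$, set $l_n:=|c_n|$, and let $p_{n+1}$ be its centre. If there is no such leaf, the iteration is *idle*: set $l_n:=k_n$ and $p_{n+1}:=p_n$.

(iv) Stop if no open leaf has level below $\bar K$. Otherwise set $k_{n+1}:=l_n+1$, increment $n$, and loop from (ii).

**Remark 2** *The counter $s_n$ is only bookkeeping, and idle iterations cost nothing. Large windows occur seldom, which limits long moves. They nevertheless occur often enough to stop the search from refining a poor region for long.*

## 3 Analysis of the search method

Fix a finite $K$ with $1\le K\le\bar K$. Let $N$ be the first iteration after which no open leaf has level below $K$. Since $l_n\le k_n=l_{n-1}+1$,
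$$d(l_i)\le d(k_i)\le d(l_n)+s_i-s_n\qquad\text{for }i>n. \tag{4}$$

### 3.1 Properties of the windows

**Lemma 3** *Let $n<n'$, and let a cell $a$ contain one of $p_{n+1},\dots,p_{n'+1}$. If none of $w_{n+1},\dots,w_{n'}$ contains $a$, then*
$$s_{n'}-s_n<d(l_n)-d(a).$$

**PROOF.** The window $w_i$ contains both $p_i$ and $p_{i+1}$, so consecutive windows are nested. Hence a window of least level among $w_{n+1},\dots,w_{n'}$ contains all the others and all the listed points. This window is nested with $a$ and does not contain it. All the windows therefore lie strictly inside $a$.

By the maximality in Step (ii), $d(k_i)-d(a)>4\rho_i$ for $n<i\le n'$. Put $\ell:=s_{n'}-s_n$. Any $\ell$ consecutive integers include a multiple of a power of two exceeding $\ell/2$, so $\rho_i>\ell/2$ for some $i$. Then (4) gives $d(l_n)+\ell-d(a)>2\ell$. □

**Lemma 4** *Suppose $z\ne\Omega$ is sampled before the iteration that divides $c$, and $a$ contains both cells. Then*
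$$d(|z|-1)-d(c)\le d(c)-d(a).$$

**PROOF.** Put $k:=|c|$. We may assume $|z|\ge k+2$. Let iteration $n'$ divide the parent of $z$, and let $n<n'$ be the last iteration with $l_n\le k$. Then $l_n=k$.

Let $\tilde c$ be the leaf containing $c$ after iteration $n$. It has level at most $k$ and is divided after iteration $n'$. It is thus eligible in iterations $n+1,\dots,n'$. As $l_i>k$ in these iterations, none of their windows contains $\tilde c$.

The cell $z$ lies outside $\tilde c$, so $a\supseteq\tilde c$. Also $p_{n'+1}\in a$. Lemma 3 and (4) give
$$d(|z|-1)-d(k)\le s_{n'}-s_n<d(k)-d(a).\qquad\square$$

### 3.2 Unproductive iterations

Let $U_n$ be the value of $U$ after iteration $n$, with $U_0$ its value after Step (i). Let $\kappa_n$ be the largest $k\le K-1$ with $U_n\le y^*+9\varepsilon_k$. This sequence is well defined and nondecreasing.

Iteration $n$ is *productive* if it divides a cell of level at most $\kappa_{n-1}$. The first iteration is productive.

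A cell of level $j<K$ is *essential* if $Q\le y^*+11\varepsilon_j$ somewhere on it. Let $E_j\ge1$ count these cells, and set
$$W_k:=\sum_{j=0}^k\tau_jE_j,\qquad W:=W_{K-1}.$$
By (3), a productively divided cell and all its ancestors are essential.

**Lemma 5** *Let iteration $n$ be productive and iterations $n+1,\dots,n'$ unproductive. If $a\supseteq c_n$ and*
$$3\,(d(c_n)-d(a))<s_{n'}-s_n, \tag{5}$$
*then, after iteration $n'$, the cell $a$ contains no open leaf of level at most $\kappa_n$.*

**PROOF.** Suppose $z$ is such a leaf. Iterations $n+1,\dots,n'$ divide only cells of level above $\kappa_n$, so $z$ is an open leaf throughout them.

Put $k:=l_n$, $H:=d(k)-d(a)$ and $k':=\max\{k,|z|-1\}$. Either $z$ is a child of $c_n$ or Lemma 4 applies. In both cases $d(k')\le d(k)+H$.

Let $n_1:=n+k'-k$. An unproductive iteration with $k_i\le\kappa_n$ is idle. Hence iterations $n+1,\dots,\min\{n_1,n'\}$ are idle and advance the counter by at most $H$. By (5), $n_1<n'$. Moreover, $l_{n_1}=k'$ and $p_{n_1+1}\in c_n$.

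For $n_1<i\le n'$, induction gives $k_i\ge|z|$, because either $l_i=k_i$ or $l_i>\kappa_n$. Thus $z$ is eligible. The window $w_i$ cannot contain $a$, as iteration $i$ would then be productive. Lemma 3 gives
$$s_{n'}-s_{n_1}<d(k')-d(a)\le2H.$$
Hence $s_{n'}-s_n<3H$, contradicting (5). □

**Lemma 6** *The number $N$ is finite, and $k_n\le4K$ for $n\le N$. Furthermore,*
$$s_N\le8DW,\qquad\sum_{n\le N:\ l_n\le k}\tau_{l_n}\le8W_k\quad(k<K). \tag{6}$$

**PROOF.** Consider the situation of Lemma 5 with $n'<N$. After iteration $n'$, some open leaf has level at most $\kappa_n$. If $\kappa_n=K-1$, this follows from $n'<N$. Otherwise, take a leaf containing a minimiser after iteration $n$. By (3) its level is at most $\kappa_n$, so it remains an open leaf.

Consequently, (5) fails for $a=\Omega$, that is,
$$s_{n'}-s_n\le3d(l_n). \tag{7}$$
There are finitely many productive iterations, so $N$ is finite. By (4) and (7), $d(k_i)\le4d(l_n)\le d(4l_n)$ for $n<i\le n'$. This yields the bound on the levels.

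Call a maximal run $n+1,\dots,n'$ of unproductive iterations before $N$ a *gap*. It *charges* the cells $a\supseteq c_n$ satisfying (5). These are essential and have levels $j,\dots,l_n$ for some $j\ge1$. Since (5) fails at level $j-1$,
$$s_{n'}-s_n\le3\sum_{a\text{ charged}}\tau_{|a|}. \tag{8}$$

We claim that a cell is charged at most twice. Suppose this gap charges $a$, and write $\kappa:=\kappa_n$. By Lemma 5, all later divisions in $a$ have level above $\kappa$. If $\kappa=K-1$, none of them is productive.

Otherwise put $\varepsilon:=\varepsilon_{\kappa+1}$, so that $U_n>y^*+9\varepsilon$. All divisions in the gap occur inside leaves that were open after iteration $n$ and had level above $\kappa$. By (1) and (3), $U_{n'}\ge U_n-2\varepsilon$. Applying (3) to the leaves in $a$ after the gap gives
$$Q\ge U_{n'}-2\varepsilon>y^*+5\varepsilon\qquad\text{on }a.$$
Just before any later division in $a$, (3) therefore implies
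$$U>y^*+3\varepsilon=y^*+9\varepsilon_{\kappa+2}.$$
Such a division is productive only if its level is exactly $\kappa+1$. After a second charge, Lemma 5 leaves no open leaf of level at most $\kappa+1$ in $a$. This proves the claim.

By (8), the gaps advance the counter by at most $6W$. Hence $\sum_{n<N}\tau_{l_n}\le7W$, and
$$s_N=\tau_0+\sum_{n<N}\tau_{l_n+1}\le8DW.$$
Finally, $l_i>l_n$ throughout the gap following iteration $n$. A gap contributing to the second sum in (6) thus charges only cells of level at most $k$. The gaps contribute at most $6W_k$, the productive iterations at most $W_k$, and iteration $N$ at most $W_k$. □

### 3.3 The total cost

For $s>0$, let $\tau(s):=\tau_k$, where $k\ge0$ is least with $\varepsilon_k\le s$. Given $0<\mu\le L$, put $g(u):=Q(u)-y^*+\mu$ and
$$I(\mu):=\int_\Omega\tau(g)\Big(\frac Lg\Big)^m du,\qquad J(\mu):=\int_\Omega\tau(g)\Big(\frac Lg\Big)^m\Big(1+\ln\frac g\mu\Big)du.$$
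Since $x^{-m}(1+\ln x)\le1$ for $x\ge1$,
$$I(\mu)\le J(\mu)\le\tau(\mu)(L/\mu)^m. \tag{9}$$
Let $K(\mu)$ be the least $K$ with $3\varepsilon_K\le\mu$.

**Theorem 7** *Let $D<\infty$ and $K=K(\mu)\le\bar K$. The cost of all samples up to iteration $N$, plus $d(K)$, is at most $C(1+\ln K)I(\mu)$. If $\bar K=K$, it is also at most $CJ(\mu)$. The constant $C$ depends only on $m$ and $D$.*

**PROOF.** For a division $n>1$, let $n^-$ be the preceding division. Let $a_n$ be the smallest cell containing $c_n$ and $c_{n^-}$, and put
$$t_n:=d(\min\{l_n,l_{n^-}\})-d(a_n).$$
By (2) and (4), division $n$ costs at most
$$t_n+(s_n-s_{n^-})+3^m\tau_{l_n+1}.$$
Since $d(K)\le DW$, Lemma 6 bounds everything except $\sum t_n$ by $CW$.

*First bound on $\sum t_n$.* If $t_n>0$, the two cells are not nested. The window contains one of them and the centre of the other, so $a_n\subseteq w_n$. Thus $t_n\le\min\{4\rho_n,d(k_n)\}$.

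Let $\sigma_n$ be the largest number $2^e$, $e\in\mathbb Z$, not exceeding $\min\{\rho_n,d(k_n)/4\}$. Then $t_n\le8\sigma_n$. Divisions with $\sigma_n<\tau_{k_n}$ contribute at most $8s_N$.

For each remaining division, choose a multiple of $\sigma_n$ in $(s_{n-1},s_n]$. Let $P_n$ consist of the $\sigma_n$ consecutive integers ending there. These sets lie in $(0,s_N]$, and those of equal size are disjoint.

If $P_n$ meets $(s_{i-1},s_i]$, then $i\le n$ and $s_n-s_i\le2\sigma_n$. By (4) and Lemma 6,
$$2\sigma_n\le d(k_i)\le4K\tau_{k_i}.$$
At most $\log_2(2K)+1$ sizes lie between $\tau_{k_i}$ and $2K\tau_{k_i}$. Each covers at most $\tau_{k_i}$ points of $(s_{i-1},s_i]$.

A set of size below $\tau_{k_i}$ meeting this interval has $n>i$, and so contains $s_i$. There is at most one such set of each size, and together they cover at most $2\tau_{k_i}$ points. Summing over $i$ gives
$$\sum t_n\le8s_N\big(\log_2(2K)+4\big). \tag{10}$$

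*Second bound on $\sum t_n$.* Let $\bar K=K$ and $1\le j<K$. Let $X_j$ count the pairs of consecutive divisions, both of level at least $j$, that lie in different level-$j$ cells. Then $\sum t_n=\sum_j\tau_jX_j$. Let $M_j$ count the iterations with $l_n=j$.

Split the divisions of level at least $j$ into maximal runs of consecutive divisions. There are at most $M_j$ runs, because $l_n$ increases by at most one per iteration. A run consists of successive visits to level-$j$ cells $b_1,\dots,b_R$, with $b_r\ne b_{r+1}$. Let $\lambda_r$ be the level of the first division of visit $r$.

When visit $r+1$ begins, the window contains $b_r$. By the selection and tie-breaking rules, $b_r$ then has no open leaf of level at most $\lambda_{r+1}$. Consequently, over all runs, the integer intervals $[\lambda_r,\lambda_{r+1}]$ belonging to a fixed cell are disjoint subsets of $[j,K-1]$. Some of them may be empty. At most $M_j$ cells are visited, and each run satisfies
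$$R-1=\sum_{r<R}(\lambda_{r+1}-\lambda_r+1)+\lambda_1-\lambda_R.$$
It follows that $X_j\le2(K-j)M_j$. By (6),
$$\sum t_n\le2\sum_{k<K}\sum_{j\le k}\tau_jM_j\le16\sum_{k<K}W_k. \tag{11}$$

*Conversion to integrals.* Since $\mu<9\varepsilon_K$, we have $g\le15\varepsilon_j$ on an essential cell of level $j$. Hence
$$E_j\le3^{mj}\operatorname{vol}\{g\le15\varepsilon_j\}.$$
Fix $u$, and let $j_1$ be the largest $j<K$ with $g(u)\le15\varepsilon_j$. Then
$$\tau_{j_1}\le D^2\tau(g),\qquad3^{j_1}\le15L/g,\qquad K-j_1\le1+\log_3(g/\mu).$$
Summing geometric series over $j\le j_1$ and integrating yields
$$W\le CI(\mu),\qquad\sum_{k<K}W_k=\sum_{j<K}(K-j)\tau_jE_j\le CJ(\mu).$$
The theorem follows from (10) and (11). □

## 4 Extremum seeking via the search method

### 4.1 The dynamical plant

The following is the plant class of Khong et al. (2013a, Def. 12). As in their Lemma 13, the output map is taken to be Lipschitz on bounded sets.

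**Definition 8** *A plant is a time-invariant system with state in a Banach space, input in $\Omega$ and output $y=h(x)$. Its state under a constant input $u$ is written $x(t,x_0,u)$. It satisfies the following.*

(i) *There are nonempty closed sets $\mathcal A(u)$, all contained in a ball of radius $A_{\max}$ about the origin.*

(ii) *The map $h$ is Lipschitz on bounded sets and equals $Q(u)$ on $\mathcal A(u)$. The readout map $Q$ satisfies Assumption 1.*

(iii) *For every $\Delta>0$, $\|x(t,x_0,u)\|_{\mathcal A(u)}\to0$ as $t\to\infty$, uniformly over $u\in\Omega$ and $\|x_0\|_{\mathcal A(u)}\le\Delta$.*

Fix any sampling period and use it as the unit of time. Let $u_0$ be the centre of $\Omega$.

**Definition 9** *An initialised plant has relaxation times $(\tau_k)$ up to level $\bar K$ if there are radii $r_0\ge r_1\ge\cdots>0$ such that, for all finite $k\le\bar K$ and all $u,v\in\Omega$:*

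(a) *$\|x\|_{\mathcal A(u)}\le r_k$ implies $|h(x)-Q(u)|\le\varepsilon_k/2$;*

(b) *$\|x(t,x_0,u_0)\|_{\mathcal A(u_0)}\le r_0$ for $t\ge\tau_0$;*

(c) *if $k\ge1$, $\|x\|_{\mathcal A(u)}\le r_{k-1}$ and $\|u-v\|\le3^{1-k}$, then $\|x(t,x,v)\|_{\mathcal A(v)}\le r_k$ for $t\ge\tau_k$.*

Thus $\tau_k$ is the time needed to gain one further level of accuracy. For finite $\bar K$, we set $\tau_k:=\tau_{\bar K}$ for $k>\bar K$, so that $D<\infty$.

**Lemma 10** *For every plant and $\Delta>0$, there are relaxation times up to level $\infty$ valid for all $\|x_0\|_{\mathcal A(u_0)}\le\Delta$. They can be taken constant if $\mathcal A(u)=\{\ell(u)\}$ with $\ell$ Lipschitz and, for initial states in each bounded set,*
$$\|x(t,x_0,u)-\ell(u)\|\le Me^{-\sigma t}\|x_0-\ell(u)\| \tag{12}$$
*with $M,\sigma>0$ independent of $u$.*

**PROOF.** Let $L_h>0$ be a Lipschitz constant of $h$ on the ball of radius $A_{\max}+2$. Set $r_k:=3^{-k}\min\{1,L/(2L_h)\}$, which gives (a). In (c), $\|x\|_{\mathcal A(v)}\le1+2A_{\max}$. Definition 8(iii) therefore supplies times for (b) and (c), and these may be enlarged to nondecreasing integers.

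If $\ell$ has Lipschitz constant $L_\ell$, then in (c)
$$\|x-\ell(v)\|\le3(r_0+L_\ell)3^{-k}. \tag{13}$$
This is a fixed multiple of $r_k$, so (12) gives a time independent of $k$. □

### 4.2 Extremum seeking

**Algorithm 2** *Given $0<\mu\le L$, run Algorithm 1 with $\bar K=K:=K(\mu)$. Sample each cell by holding the input at its centre for the time (2), or $\tau_0$ for $\Omega$, and then reading $y$. When the search stops, apply permanently the centre $u_b$ of a cell attaining $U$. Let $\tilde T$ be the instant $d(K)$ after this last switch.*

The main result on the convergence time is the following.

**Theorem 11** *Let a plant in Definition 8 have relaxation times $(\tau_k)$ up to level $K=K(\mu)$. Under Algorithm 2,*
$$|y(t)-y^*|\le\mu\qquad\text{for all }t\ge\tilde T,$$
*and*
$$\tilde T\le C\min\{(1+\ln K)\,I(\mu),\ J(\mu)\}\le C\,\tau(\mu)(L/\mu)^m,$$
*where $C$ depends only on $m$ and $D$. By Lemma 10, this applies to every such plant, any sampling period and any bounded set of initial states.*

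**PROOF.** We show inductively that the state is within $r_{|c|}$ of the current attractor when $c$ is sampled. For $\Omega$, this is Definition 9(b).

Let $c$ follow $c'$, and let $i$ be the level of the cell $a$ in (2). The two centres are within $3^{-i}$ of each other, and $r_{|c'|}\le r_i$. Apply (c) with $k=i+1$, and then with $u=v$ for $k=i+2,\dots,|c|$. The total time is $d(c)-d(a)$, as required. By (a), all readings are valid samples.

At termination, a leaf containing a minimiser is open and so has level $K$. By (1) and (3),
$$y^*\le Q(u_b)\le U\le y^*+2\varepsilon_K.$$
The preceding argument with $i=0$ gives $|y(t)-Q(u_b)|\le\varepsilon_K/2$ for $t\ge\tilde T$. The accuracy claim follows from $3\varepsilon_K\le\mu$. The time bound follows from Theorem 7 and (9). □

**Corollary 12** *Suppose the equilibrium map is Lipschitz and (12) holds. As $\mu\to0$,*
$$\tilde T=O\big(\min\{\mu^{-m},\ I(\mu)\ln\ln(1/\mu)\}\big).$$
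*If $\operatorname{vol}\{Q-y^*\le s\}=\Theta(s^\alpha)$ as $s\to0$, with $0\le\alpha<m$, then $I(\mu)=\Theta(\mu^{\alpha-m})$ and $\tilde T=O(\mu^{\alpha-m})$.*

**PROOF.** Take $\tau_k$ constant and note that $K=O(\ln(1/\mu))$. Under the volume condition, the set $\{g\le2\mu\}$ contributes order $\mu^{\alpha-m}$ to $I$. The shell $2^i\mu\le g<2^{i+1}\mu$ contributes $O((i+1)(2^i\mu)^{\alpha-m})$ to $J$. These terms sum to $O(\mu^{\alpha-m})$. □

For example, $\alpha=m/2$ when $Q$ is twice continuously differentiable and its global minimisers are interior and nondegenerate. The time is then $O(\mu^{-m/2})$. Charging each sample its full settling time gives order $\mu^{-m/2}\ln(1/\mu)$.

**Remark 13** *If $\tau_k$ is a full settling time, so that (c) holds from distance $r_0$ and for arbitrary input steps, each hold can be cut to $\tau_{|c|}$. Lemma 6 then bounds the time by $CI(\mu)$, a bound of the type obtained by de Montbrun and Gerchinovitz (2024).*

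**Remark 14** *The stopping rule in the accepted manuscript of Khong et al. (2013a) requires only the currently best rectangle to have radius at most $\eta/L$. This does not certify global accuracy.*

*Take a static plant with $m=L=1$, $\eta=\mu/2$ and $Q(u)=\eta|u-1/2|$. DIRECT divides the central interval at every iteration, so it stops after $O(\ln(1/\mu))$ iterations. Iteration $q$ divides at most two intervals of each of at most $q$ lengths. Hence an interval of length at least a constant times $\ln^{-2}(1/\mu)$ contains no sample. For small $\mu$, it can hide a $1$-Lipschitz well reaching below $-\mu$. Step (iv) of Algorithm 1 avoids this by inspecting all open leaves.*

## 5 Extension to exact convergence

Exact convergence concerns the output between samples too, so transients must be controlled.

**Assumption 15** *The plant has relaxation times up to level $\infty$. There is a sequence $\eta_k\to0$ such that, under the hypothesis of Definition 9(c), $|h(x(t,x,v))-Q(v)|\le\eta_k$ for all $t\ge0$.*

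By (13), this holds for plants with a Lipschitz equilibrium map whose equilibria are globally asymptotically stable uniformly in $u$. These include the differential equations of Khong et al. (2013a, Assumption 15).

Define the *mountain-pass level*
$$y^\dagger:=\inf\{s:\ \text{all minimisers lie in one path component of }\{Q\le s\}\}.$$
If the minimisers form a connected set, they lie in one path component of the relatively open set $\{Q<s\}$ for each $s>y^*$. Thus $y^\dagger=y^*$. Otherwise they split into two compact sets a positive distance apart. Every path between these sets passes a point at a fixed positive distance from all minimisers, so $y^\dagger>y^*$.

Let $j(k)$ be the largest $j$ with $9^{mj}\tau_j\le d(k)-d(j)$, or zero if there is none. Then $j(k)\to\infty$. Two cells of equal level are *neighbours* if they touch.

**Algorithm 3** *Run Algorithm 1 with $\bar K=\infty$, sampling as in Algorithm 2 with one exception. Let $c$ follow $c'$, let $a$ be as in (2), and put $j:=j(\min\{|c|,|c'|\})$. If $|a|<j$, make the following detour through centres of level-$j$ cells, holding each for time $\tau_j$.*

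(i) *Visit the level-$j$ ancestor of $c'$. Record the sample of every cell on its first visit in this detour.*

(ii) *Among the visited cells with an unvisited neighbour, choose one with the least recorded sample. Walk to it by a shortest route through neighbouring visited cells, and visit an unvisited neighbour.*

(iii) *Repeat (ii) until the level-$j$ ancestor of $c$ is visited. Then hold the centre of $c$ for time $d(c)-d(j)$ and sample it.*

*Detour samples are not passed to Algorithm 1.*

Step (ii) is the usual flooding construction of a minimax path.

**Theorem 16** *Under Assumption 15, Algorithm 3 gives*
$$y^*\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le y^\dagger.$$
*In particular, $y(t)\to y^*$ if the set of minimisers is connected. If $D<\infty$, then for every $0<\mu\le L$ the same run certifies an input $u_b$ with $Q(u_b)\le y^*+\mu$ by time $C(1+\ln K(\mu))I(\mu)$, where $C$ depends only on $m$ and $D$.*

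**PROOF.** Neighbouring level-$j$ centres are $3^{-j}$ apart. Definition 9(c) therefore shows that all detour samples, and the final sample of $c$, are valid. A detour makes at most $9^{mj}$ moves at level $j$. By the choice of $j$, it at most doubles the cost (2). Theorem 7 and (3) give the last assertion.

The finiteness of $N$ in Lemma 6 does not require $D<\infty$. It holds for every $K$, so $U\to y^*$. The levels of the cells sampled by Algorithm 1 tend to infinity, and their parents were open. Hence $Q$ at their centres tends to $y^*$. By compactness, these centres approach the set of minimisers.

Every switch of input satisfies the hypothesis of Definition 9(c) with an index at least the current $j$, and $j\to\infty$. Assumption 15 thus gives
$$y(t)-Q(u(t))\to0. \tag{14}$$

Fix $\eta>0$. In every sufficiently late detour, the centres of $c'$ and $c$ can be joined by a path on which $Q\le y^\dagger+\eta$. Until the detour ends, some visited cell meeting this path has an unvisited neighbour. By (1), the cell chosen in Step (ii) has recorded sample at most $y^\dagger+\eta+\varepsilon_j$. Therefore
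$$Q\le y^\dagger+\eta+3\varepsilon_j$$
at every visited centre. Since $\eta$ is arbitrary, (14) completes the proof. □

## 6 Lower bounds

Fix $L$ and $(\tau_k)$ with $D<\infty$. Let $\mathcal P$ be the class of initialised plants that have these relaxation times and satisfy Assumption 15.

A *controller* is any deterministic causal rule producing a measurable input in $\Omega$, with a well-posed closed loop. Causality is used in the following form. If two plants give the same output on $[0,t]$ under the input generated with the first, then the controller acts identically on both up to time $t$.

A controller is *$\mu$-certifying* if, on every plant in $\mathcal P$, it announces a finite time $\tilde T$ when that time arrives, and $|y(t)-y^*|\le\mu$ for $t\ge\tilde T$. Algorithm 2 is such a controller.

### 6.1 Prescribed readout maps

Put $B:=16D^3$ and $\lambda:=B/\tau_0$. Let $\theta$ be piecewise linear on $(0,\infty)$, with $\theta(3^{-k})=\tau_k/B$ and $\theta=\tau_0/B$ on $[1,\infty)$. Consider
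$$\dot\xi=\lambda(u-\xi),\qquad\dot\omega=-\frac{\omega}{\theta(|\omega|)}+\lambda\|u-\xi\|,\qquad(\xi,\omega)(0)=(u_0,2). \tag{15}$$
The quotient is taken to be zero at $\omega=0$. It is increasing in $\omega$, and it is Lipschitz because $D<\infty$. Along any trajectory, $\xi\in\Omega$ and $\omega>0$.

**Lemma 17** *System (15) belongs to $\mathcal P$, with readout map $h(\cdot,0)$, whenever*
$$|h(\xi,\omega)-h(\xi',\omega')|\le L\|\xi-\xi'\|+4L|\omega-\omega'|.$$

**PROOF.** Use the norm $\|\xi\|+|\omega|$, the attractors $\{(u,0)\}$ and the radii $r_k:=3^{-k}/8$. Then (a) holds.

Under a constant input $v$, the function $V:=2\|\xi-v\|+|\omega|$ has upper derivative at most
$$-\lambda\|\xi-v\|-|\omega|/\theta(|\omega|).$$
If $V\ge r_k$, then either $\|\xi-v\|\ge V/4$ or $|\omega|\ge V/2\ge3^{-k-3}$. In both cases the derivative is at most $-4V/\tau_k$. This gives uniform attractivity.

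In (b) and (c), initially $V\le54r_k<e^4r_k$, with $k=0$ in (b). Both properties follow. Since $V$ is nonincreasing, Assumption 15 holds too. □

Let $Q$ have Lipschitz constant at most $L/2$, and extend it to $\mathbb R^m$ by projection onto $\Omega$. Denote by $\Sigma_Q$ the plant (15) with output $Q(\xi)$. For $z\in\Omega$ and $\eta>0$, the alternative output
$$h_{z,\eta}:=\min\{Q(\xi),\ y^*-\eta+L\|\xi-z\|+4L|\omega|\}$$
also gives a plant in $\mathcal P$. Its readout map has the unique minimiser $z$ and minimum $y^*-\eta$.

**Theorem 18** *Let $Q$ have Lipschitz constant at most $L/2$, and let $0<\mu\le L$. On $\Sigma_Q$, every $\mu$-certifying controller has*
$$\tilde T\ge\frac{I(\mu)}{32D^5\,20^m}.$$
*In particular, constant $Q$ shows that the worst-case order $\tau(\mu)(L/\mu)^m$ in Theorem 11 is optimal.*

**PROOF.** Put $G:=(Q-y^*+2\mu)/L$. This function is $\frac12$-Lipschitz, and $g/L\le G\le\min\{2g/L,\,5/2\}$.

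Follow the trajectory of $\Sigma_Q$ and fix $z$. The output $h_{z,2\mu}$ must differ from $Q(\xi)$ at some time $t_z\le\tilde T$. Otherwise the controller would announce $\tilde T$ on the alternative plant with $y(\tilde T)\ge y^*$, an error of at least $2\mu$.

Writing $s:=G(\xi(t_z))$, we obtain
$$\|\xi(t_z)-z\|<s,\qquad\omega(t_z)<s/4.$$
Initially $\omega>s/2$. While $\omega\le s/2$, it decreases at a rate of at most $s/(2\theta(s/2))$. Hence, with $\delta:=\theta(s/2)/2$, we have $t_z\ge\delta$ and $\omega\le s/2$ on $[t_z-\delta,t_z]$.

By (15), the length of the path of $\xi$ on this interval is at most
$$\omega(t_z)+\int_{t_z-\delta}^{t_z}\frac{\omega}{\theta(\omega)}\,dt\le\frac s2.$$
Throughout the interval, therefore, $3s/4\le G(\xi)\le5s/4$. Also $s/2\le G(z)\le3s/2$, so
$$\|\xi(t)-z\|\le2G(\xi(t)),\qquad G(z)\ge\tfrac25G(\xi(t)). \tag{16}$$
Moreover, $\delta\ge\theta(G(z))/2\ge\tau(g(z))/(32D^5)$.

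At a fixed time, the points $z$ satisfying (16) have mass at most $10^m$ under $G(z)^{-m}dz$. Fubini's theorem gives
$$\frac1{32D^5}\int_\Omega\tau(g)\,G^{-m}dz\le10^m\tilde T.$$
The result follows from $G\le2g/L$. □

**Remark 19** *Suppose a controller makes no announcement but eventually keeps the error within $\mu$ on all of $\mathcal P$. A time $t_z$ still exists for every $z$. If $Q(z)-y^*>3\mu$, then $G(z)\le3s/2$ implies $y(t_z)-y^*>\mu$. The same proof bounds the output settling time from below, with the integral restricted to $\{Q-y^*>3\mu\}$.*

**Theorem 20** *Suppose a controller achieves exact convergence on every plant in $\mathcal P$ whose readout map has a unique minimiser. For every $Q$ with Lipschitz constant at most $L/2$, it gives $\limsup_{t\to\infty}y(t)\ge y^\dagger$ on $\Sigma_Q$.*

**PROOF.** Otherwise choose $s$ with $\limsup y<s<y^\dagger$. Then $s>y^*$. After some time $t_0$, the path $\xi$ stays in one path component of $\{Q\le s\}$. Some minimiser $z$ lies outside this component, as does a neighbourhood of $z$.

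Thus $\|\xi-z\|$ is bounded away from zero after $t_0$, while $\omega$ is bounded away from zero on $[0,t_0]$. But $h_{z,\eta}\ne Q(\xi)$ requires both $\|\xi-z\|<2\eta/L$ and $\omega<\eta/(4L)$. For small $\eta$, the two plants therefore give the same output forever. That output is at least $y^*$, so it does not converge to the alternative minimum $y^*-\eta$. □

### 6.2 Near-necessity of the double logarithm

**Theorem 21** *Let $\tau_k\equiv\tau$, and let $\mu/L$ be sufficiently small. For every $\mu$-certifying controller there is a plant in $\mathcal P$, with an $L/2$-Lipschitz readout map, on which*
$$\tilde T\ge c_m\,I(\mu)\,\frac{\ln\ln(L/\mu)}{\ln\ln\ln(L/\mu)}.$$
*The constant $c_m>0$ depends only on $m$.*

**PROOF.** Use (15) and measure time in units of $1/\lambda=\tau/16$. For $t_1<t_2$,
$$\omega(t_2)\ge e^{-(t_2-t_1)}\big(\omega(t_1)+\|\xi(t_2)-\xi(t_1)\|\big). \tag{17}$$

*A tree of wells.* Put $\delta_k:=9^{-k}/4$, and let $n$ be largest with $L\delta_{n+1}/2>\mu$. In a binary tree, give the root the centre $u_0$. The children of a depth-$k$ node $v$ have centres $z_v\pm(\delta_k/2)e_1$, where $e_1$ is the first unit vector. Define
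$$\nu_v:=\max\{\|\xi-z_v\|,|\omega|\},\qquad B_v:=\{\nu_v\le2\delta_k\},\qquad\phi_v:=\min\{\delta_k,(2\delta_k-\nu_v)^+\}.$$
The boxes of the children are disjoint and lie in $\{\nu_v\le\delta_k\}$.

Give the non-root nodes of depth at most $n+1$ labels $\alpha_v\in\{0,1,2\}$, and let
$$h:=-\frac L4\sum_v\alpha_v\phi_v.$$
The functions $\phi_v$ vary on disjoint shells. Hence $h$ is $L/2$-Lipschitz in the maximum norm, and Lemma 17 applies.

Suppose the state moves from outside the interior of $B_v$ to the box of a descendant $j\ge1$ levels below $v$. By (17), this takes time at least
$$j\ln9-\ln2\ge j. \tag{18}$$

A node is *reached* when the state first enters its box. Its label has no effect on the output until then. An adversary may therefore postpone each choice of label until that moment. By causality, the resulting run is the run on the final plant. Labels not specified below are zero. The *string* of a node is the sequence of labels on the path to it.

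*Blocks.* Fix $R$, and put $b:=2(R+32)^4$. Define
$$A_0:=1,\qquad A_{r+1}:=b(A_r+1),\qquad\gamma_r:=(r+32)^2/2048.$$
For $r\le R$, we construct a strategy called a *block of rank $r$*. It starts when a given node is reached, labels the next $A_r$ levels below that node, and ends when a designated *exit* on the last level is reached. Its choices depend only on the order in which nodes are reached. It has three properties.

1. The exit's string has no zeros and is lexicographically largest in the block.
2. On each level, at most $r+1$ nodes carry a prefix of that string.
3. The block lasts at least $\gamma_r(A_r+1)$.

For rank zero, label one child 1 and make it the exit. Property 3 follows from (18).

For rank $r+1$, write $A:=A_r+1$, $s:=r+32$, $\gamma:=\gamma_r$ and $q:=\lceil3b/s\rceil$. Divide the levels into $b$ *slots*. Each slot consists of a *gate* node, normally labelled 1, followed by a rank-$r$ block. The next gate is a child of that block's exit. Two arms descend from the two children of the starting node, which serve as their first gates.

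Play proceeds in phases. When a phase starts at slot $i$, both arms carry the same largest string through slot $i-1$, and neither slot-$i$ gate has been reached. The arm whose gate is reached first is the *leader*. Slots $i,i+1,\dots$ are played in the leader until one of the following occurs.

- *Switch.* The other arm's gate is reached. The leader's first uncompleted slot is *aborted*: its labels are completed by continuing the strategy against a fictitious order of visits. The leader's string through this slot is copied onto a single path in the other arm. A new phase starts at the next slot. If none remains, the end of the leader is the exit.
- *Reversal.* The leader completes $q$ slots in this phase. The other arm's unreached gate is labelled 2, and the leader is abandoned. Slots $i,\dots,b$ are then played in the other arm alone.
- *End.* The leader completes slot $b$ with fewer than $q$ slots completed in this phase. Its last exit is the exit of the whole block.

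Properties 1 and 2 follow by induction. Before a reversal, the other arm adds one node per level. After it, the label 2 defeats the leader's label 1.

Each completed slot takes time at least $\gamma A$. A switch in a phase starting at slot $i$ takes a further $(i-1)A$, by (18). This time is counted from the last completion in that phase, or from reaching the leader's gate if there was none. All these intervals are disjoint. The duration divided by $A$ is therefore at least
$$b\gamma+q\gamma\,\mathbf 1_{\rm reversal}+\sum_{\rm switches}(i-1-\gamma). \tag{19}$$
The starting slots are distinct, so the negative terms total at least $-\gamma(\gamma+1)$.

With a reversal, the second term is at least $3bs/2048$. Without one, every phase covers at most $q\le4b/s$ slots. At least
$$\lfloor b/(2q)\rfloor-1\ge s/16$$
switches then have $i>b/2$. Each contributes at least $b/4$, for a total of at least $bs/64$.

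In either case, the duration is at least
$$Ab(\gamma+3s/2048)-A\gamma(\gamma+1)\ge\gamma_{r+1}(Ab+1).$$
The last inequality uses $\gamma_{r+1}=\gamma+(2s+1)/2048$, $s\ge32$ and $b\ge2s^4$. This proves Property 3.

*Conclusion.* We have $A_R+1\le2(b+1)^R$. Choose $R$ largest such that the right side is at most $n$. Then $R$ is of order $\ln n/\ln\ln n$, and $n$ is of order $\ln(L/\mu)$.

Play $\lfloor n/A_R\rfloor$ blocks of rank $R$ in succession, followed by rank-zero blocks down to depth $n$. Reaching the last exit takes time at least $\gamma_Rn/2$.

The controller must reach this exit by $\tilde T$. If it does not, complete the labels fictitiously and give a child of the last exit the label 2. The output up to $\tilde T$ is unchanged, while the minimum falls by $L\delta_{n+1}/2>\mu$. This contradicts certification. In the original time unit, therefore,
$$\tilde T\ge\tau\gamma_Rn/32. \tag{20}$$

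It remains to bound $I(\mu)$. Including the root, at most $1+(R+1)n$ nodes carry a prefix of the last exit's string. Assign each $u\in\Omega$ to the deepest such node whose box contains $(u,0)$, and let $k$ be its depth. If $k<n$, Property 1 gives
$$Q(u)-y^*\ge\frac L4\Big(\delta_{k+1}-\sum_{i>k+1}\delta_i\Big)\ge\frac{L\delta_{k+1}}5.$$
If $k=n$, then $g\ge\mu\ge L\delta_n/162$. Thus $g\ge L\delta_k/162$ on the points assigned to a depth-$k$ node, and their volume is at most $(4\delta_k)^m$. Hence
$$I(\mu)\le648^m\tau\,(1+(R+1)n).$$
Together with (20), this gives $\tilde T\ge c_mR\,I(\mu)$, which proves the theorem after adjusting $c_m$. □

## 7 Concluding remarks

Ordering the samples of a dividing-rectangles search removes most of the time spent waiting for transients. Given a Lipschitz bound and relaxation times with bounded ratios, the resulting convergence time is optimal in the worst case among deterministic certifying controllers. For each readout map with constant at most $L/2$, it is within a double logarithm of the best guarantee over the plant class. When small steps cause small transients, detours yield exact convergence for connected sets of minimisers.

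A factor $\ln\ln\ln(L/\mu)$ remains between Theorems 11 and 21. Closing this gap, and extending the bounds to multiple units, are left open.

## References

Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Advances in Neural Information Processing Systems*, volume 34.

Borst, S., Dadush, D., Huiberts, S., and Kashaev, D. (2022). A nearly optimal randomized algorithm for explorable heap selection. arXiv:2210.05982.

Chandak, S., Bistritz, I., and Bambos, N. (2023). Equilibrium bandits: Learning optimal equilibria of unknown dynamics. In *Proceedings of AAMAS*.

Coester, C. and Tudose, A. (2026). Chasing small sets optimally against adaptive adversaries. arXiv:2605.10927.

de Montbrun, É. and Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 12(4):1135–1164.

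Fiat, A., Foster, D. P., Karloff, H., Rabani, Y., Ravid, Y., and Vishwanathan, S. (1998). Competitive algorithms for layered graph traversal. *SIAM Journal on Computing*, 28(2):447–462.

Hansen, P., Jaumard, B., and Lu, S.-H. (1991). On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16(2):334–350.

Jones, D. R., Perttunen, C. D., and Stuckman, B. E. (1993). Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 79(1):157–181.

Karp, R. M., Saks, M., and Wigderson, A. (1986). On a search problem related to branch-and-bound procedures. In *Proceedings of FOCS*.

Khong, S. Z., Nešić, D., Manzie, C., and Tan, Y. (2013a). Multidimensional global extremum seeking via the DIRECT optimisation algorithm. *Automatica*, 49(7):1970–1978.

Khong, S. Z., Nešić, D., Tan, Y., and Manzie, C. (2013b). Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems. *Automatica*, 49(9):2720–2733.

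Koren, T., Livni, R., and Mansour, Y. (2017). Bandits with movement costs and adaptive pricing. arXiv:1702.07444.

Luby, M., Sinclair, A., and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4):173–180.

Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems*, volume 24.

Nešić, D., Nguyen, T., Tan, Y., and Manzie, C. (2013). A non-gradient approach to global extremum seeking: An adaptation of the Shubert algorithm. *Automatica*, 49(3):809–815.

Poveda, J. I. and Teel, A. R. (2017). A robust event-triggered approach for fast sampled-data extremization and learning. *IEEE Transactions on Automatic Control*, 62(10):4949–4964.

Teel, A. R. and Popović, D. (2001). Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In *Proceedings of the American Control Conference*, pages 2394–2399.

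Yilmaz, C. T., Diagne, M., and Krstić, M. (2024). Perfect tracking of time-varying optimum by extremum seeking. arXiv:2402.14178.

Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
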